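\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sz}{\mathsf{z}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
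\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Scaling Limits of Constant-Stepsize SGD at Nonconvex Flat Minima:\\ The Noise Selects the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit, as the stepsize $\alpha$ tends to zero, of the invariant law of stochastic gradient descent (SGD) at flat minima that need not be convex. The results cover every isolated real-analytic minimum whose Hessian has corank at most two, in any dimension. They also cover minima of any corank whose leading form vanishes only along finitely many nondegenerate rays. The gradient noise may be Markovian, non-Gaussian and anisotropic.

Such a minimum is surrounded by a finite tree of narrow valleys. We show that the invariant law gives each vertex of this tree a relative mass asymptotic to $C\alpha^{I}(\log 1/\alpha)^{J}$, where $I$ and $J$ are explicit real numbers that depend on the noise covariance $\Sigma$. We identify the limit law at every vertex, in closed form away from the root, and the leading term of the stationary loss.

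In contrast with the known convex results, the scaling exponent is not a property of the objective alone. For $H=x_1^2x_2^2+x_1^6+x_2^8$ the stationary error has order $\alpha^{1/6}$ if $\Sigma_{11}>\Sigma_{22}$ and order $\alpha^{1/8}$ if $\Sigma_{11}<\Sigma_{22}$. In either case the invariant law is asymptotically singular to the Gibbs laws of all temperatures. The role of the real log canonical threshold is taken by a family of noise-weighted thresholds.
\end{abstract}

\tableofcontents

\section{Introduction}

When it is run with a constant stepsize $\alpha$, the recursion
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\alpha\{h(X_n)+g(X_n,\xi_{n+1})\},\qquad h=\nabla H,
\end{equation}
keeps fluctuating around a minimizer of $H$, and its long-run error is described by an invariant law. The basic questions are on which scale this law concentrates as $\alpha\downarrow0$ and what shape it has there. At a nondegenerate minimum the scale is $\sqrt\alpha$ and the shape is Gaussian \cite{Pflug,CMM}. Zhang, Mao and Mukherjee \cite{ZMM} proved the first limit theorem at flat minima. For convex $H$ with Hessian comparable to $|x|^{m-2}I$ they obtained the scale $\alpha^{1/m}$ and a non-Gaussian limit. They also treated sums of functions of one coordinate, and left open nonseparable objectives with unequal flatness. In all these results the exponent is read off from $H$, and the noise affects only the shape.

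Flat minima produced by products of parameters, such as $x_1^2x_2^2$, are typically neither convex nor separable. Their sublevel sets consist of thin valleys, which may curve and branch. The available theory for such singular minima concerns the Gibbs laws $e^{-\beta H}dx$, whose behavior is governed by the real log canonical threshold of $H$ \cite{Watanabe}. The Gibbs law, however, is the equilibrium of a diffusion with isotropic noise, and gradient noise is rarely isotropic.

This paper finds the scaling limit of SGD at such minima. Anisotropy turns out to change the answer at leading order, for the following reason. Let a valley have the form $H\approx s^py^k$, with $s$ along the valley and $y$ across it. Let the noise have strength $D$ in the direction $s$ and $T$ in the direction $y$. The gradient flow conserves $s^2-(p/k)y^2$, and It\^o's formula shows that this quantity moves approximately as a squared Bessel process. The mass at distance $s$, per unit of $\log s$, is therefore proportional to
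\[
s^{1-\kappa},\qquad \kappa=\frac{pT}{kD}.
\]
The two ends of a valley lie at different powers of $\alpha$. An arbitrarily small change in $T/D$ thus changes their relative mass by a power of $\alpha$.

\paragraph{Challenges and main contributions.}
Turning this observation into a theorem raises three difficulties. The chain is neither reversible nor contractive, so there is no formula for its invariant law and no coupling to work with. Regions whose masses differ by powers of $\alpha$ must be compared, so errors have to be small relative to the local mass. Finally, valleys branch. Two branches keep exchanging mass until the barrier between them reaches the order $\alpha\log(1/\alpha)$, and the masses they end up with are decided at that height.

We encode the valleys in a finite tree, computed by the Newton--Puiseux algorithm. Theorem~\ref{thm:all} gives the exact asymptotic order of the mass, and the local limit law, at every vertex of the tree. Branching contributes powers of $\log(1/\alpha)$ that are in general irrational. Theorem~\ref{thm:limit} deduces the scaling limit and the stationary loss for all covariances outside finitely many hyperplanes. Corollary~\ref{cor:critical} treats the exceptional covariances, for which the mass may spread over a continuum of scales. No convexity is assumed, and the results apply to any invariant law near an isolated local minimum. Table~\ref{tab:summary} lists the mechanisms.

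\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Feature & Condition & Consequence\\
\midrule
No valley & positive leading form & scale $\alpha^{1/m}$ for every $\Sigma$\\
Valley $s^py^k$ & $pT>kD$ & mass stays at the inner end\\
Valley $s^py^k$ & $pT<kD$ & mass moves to the outer end\\
Valley $s^py^k$ & $pT=kD$ & mass is uniform in $\log s$\\
Branching & unequal orders $k$, $T\ne D$ & fractional powers of $\log(1/\alpha)$\\
\bottomrule
\end{tabular}
\caption{How the geometry and the noise distribute the invariant mass.}
\label{tab:summary}
\end{table}

\paragraph{Related literature.}
The closest work is \cite{ZMM}, whose Markovian model and Poisson-equation correctors we adopt; the perturbed test function method is classical \cite{KY}. Non-Gaussian limits at convex flat minima were predicted in \cite{CMM,WangEtAl}. For the strongly convex case see also \cite{DDB,Seo}. Our theorems do not contain those of \cite{ZMM}, which allow less smoothness, unbounded noise and degenerate covariance.

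Low-temperature Gibbs laws at degenerate minima are studied in \cite{Hwang,Bras,Watanabe}, and the planar integrability exponent is computed from Newton polygons in \cite{Varchenko,PSS}. Recent work on Langevin dynamics for analytic potentials concerns motion along the zero set \cite{Larsson}, transition times \cite{WZ1} and annealing \cite{WZ2}, with isotropic noise. Near a smooth manifold of minimizers with nondegenerate normal Hessian, general noise produces an effective drift \cite{Katzenberger,LWA}. That theory does not reach the singular points where valleys meet. That anisotropic noise can separate SGD from Gibbs sampling has been argued for particular models in \cite{ZLU,YangEtAl,CorlouerEtAl}. To our knowledge, the scale and limit law of SGD with general noise had not been determined for any general class of singular nonconvex minima.

Several ingredients have earlier sources. The conserved quantity $s^2-(p/k)y^2$ is the balancedness law of homogeneous networks \cite{DHL,ZLU}. The form of \eqref{eq:nuv}, a partition function raised to a ratio of temperatures, is known for two-temperature systems with an imposed separation of time scales \cite{AN,AMM}. The reduction of a diffusion in narrow tubes to one on a graph goes back to \cite{FW}. Committor functions and Friedrichs' commutator lemma, used at the branchings, are standard tools.

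\paragraph{Organization.}
Section~\ref{sec:main} states the results and Section~\ref{sec:app} works out three examples. Section~\ref{sec:proofs} derives the theorems from six lemmas, which are proved in the appendices.

\section{Main results}\label{sec:main}

We place the minimizer at the origin and take $H(0)=0$. In \eqref{eq:sgd}, $(\xi_n)$ is a Markov chain on a measurable space $\Xi$, with kernel $Q$ and invariant law $\pi_\Xi$. Throughout, $L:=\log(1/\alpha)$, and $O(\alpha^\infty)$ means $O(\alpha^K)$ for every $K$.

\subsection{Assumptions and flat coordinates}

Let $E:=\ker\nabla^2H(0)$, and let $q:=\dim E\ge1$ be the corank.

\begin{assumption}[Objective function]\label{ass:H}
Near the origin $H$ is $C^\infty$, and $H(x)\ge c|x|^M$ for some $c>0$ and some integer $M$.
\end{assumption}

By the \L ojasiewicz inequality, this holds at every isolated local minimum of a real-analytic function.

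\begin{assumption}[Stochastic update]\label{ass:N}\leavevmode
\begin{enumerate}[label=\textbf{(N\arabic*)},leftmargin=3.4em]
\item \textbf{Mixing.} There is a unital Banach algebra $\mathcal B$ of measurable functions on $\Xi$, with norm dominating the supremum norm, such that $\sum_{k\ge1}\|Q^k-\pi_\Xi\|_{\mathcal B\to\mathcal B}<\infty$.
\item \textbf{Regularity.} Near the origin, $x\mapsto g(x,\cdot)\in\mathcal B^d$ is Lipschitz and $\pi_\Xi g(x,\cdot)=0$. For all $(x,\xi)$, $|h(x)+g(x,\xi)|\le C(1+|x|)$.
\item \textbf{Nondegeneracy.} The matrix $\Sigma:=\sum_{k\in\mathbb Z}\E[g(0,\xi_0)g(0,\xi_k)^\top]$, computed for the stationary chain, is positive definite on $E$.
\end{enumerate}
\end{assumption}

Condition (N1) holds for i.i.d.\ and uniformly ergodic data, with $\mathcal B$ the bounded functions. It also holds for the contractive chains of \cite{ZMM} on a bounded set, with $\mathcal B$ the Lipschitz functions.

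The following normal form removes the directions in which $H$ is quadratic.

\begin{lemma}\label{lem:flat}
Under Assumption~\ref{ass:H} there are smooth maps $\Pi:\R^d\to E$ and $\iota:E\to\R^d$, defined near the origin and fixing it, whose derivatives there are the orthogonal projection and the inclusion, such that
\[
D\Pi(x)\,h(x)=(\operatorname{grad}_Gf)(\Pi(x))+O(|x|^K)\quad\text{for every }K.
\]
Here $f:=H\circ\iota$, and $G$ is the Riemannian metric on $E$ induced by $\iota$.
\end{lemma}

If $\nabla^2H(0)=0$, one takes $\Pi$ and $\iota$ to be the identity, so that $f=H$. In general $f(w)\ge c|w|^M$. Let $P_o\ge0$ be the first nonzero homogeneous term in the Taylor series of $f$, and let $m\ge4$ be its degree. A \emph{zero direction} is a unit vector $e\in E$ with $P_o(e)=0$.

\begin{assumption}[Corank]\label{ass:C}
Either $q\le2$, or $\nabla^2P_o(e)$ is positive definite on $e^\perp\subset E$ for every zero direction $e$.
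\end{assumption}

In both cases there are finitely many zero directions, possibly none.

Fix a sufficiently small $r_0>0$. For each small $\alpha$, let $\pi_\alpha$ be \emph{any} invariant law of $(X_n,\xi_n)$ that charges $\{|x|\le r_0\}$. Let $X_\alpha$ have the $x$-marginal of $\pi_\alpha$ conditioned on this ball, and put
\[
W_\alpha:=\Pi(X_\alpha),\qquad A:=\tfrac12\Sigma|_E,
\]
where $\Sigma|_E$ is the restriction as a quadratic form. Such laws exist, for example, if the noise is i.i.d., bounded and continuous in $x$, the gradient $h$ is Lipschitz with no other zero, and $\ip{x}{h(x)}\ge c|x|^2$ at infinity. Indeed, the Krylov--Bogolyubov argument then gives an invariant law, and $\E|h|^2=O(\alpha)$ under it.

\subsection{The valley tree}

Given a zero direction $e$, write $w=se+y$ with $s>0$ and $y\in e^\perp$. The valley tree has a root $o$, with $t_o:=1$ and $N_o:=m$. Every other vertex $v$ belongs to a zero direction and has a parent $v^-$. It carries a curve $\phi_v$, exponents $t_v>t_{v^-}$ and $N_v>N_{v^-}$, and a polynomial $P_v\ge0$ of degree $k_v\ge2$, such that
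\[
f\bigl(se+\phi_v(s)+s^{t_v}u\bigr)=s^{N_v}\bigl(P_v(u)+o(1)\bigr),\qquad s\downarrow0 .
\]
The edge from $v^-$ to $v$ represents a valley on whose walls $f\asymp s^{p_v}|y-\phi_v(s)|^{k_v}$, where
\[
p_v:=N_{v^-}-k_vt_{v^-}=N_v-k_vt_v\ge0 .
\]

\begin{definition}[Valley tree]\label{def:tree}
The root has one child for each zero direction.

\emph{Case $q=2$.} Identify $e^\perp$ with $\R$. For a child $v$ of the root, $\phi_v=0$ and $k_v$ is the order of vanishing of $P_o$ at $e$. A vertex $v^-\neq o$ has one child $v$ for each real zero $c$ of $P_{v^-}$. For this child $\phi_v=\phi_{v^-}+cs^{t_{v^-}}$, and $k_v$ is the multiplicity of $c$. In both cases expand $f(se+\phi_v(s)+y)\sim\sum a_{ij}s^iy^j$ and set
\[
t_v:=\min\Bigl\{\frac{i-p_v}{k_v-j}:j<k_v,\ a_{ij}\neq0\Bigr\},\qquad N_v:=p_v+k_vt_v,\qquad P_v(u):=\sum_{i+jt_v=N_v}a_{ij}u^j .
\]

\emph{Case $q\ge3$.} The children of the root are leaves. The curve $\phi_v(s)=O(s^2)$ is the critical point of $y\mapsto f(se+y)$. Define $c_v>0$ and $N_v$ by $f(se+\phi_v(s))\sim c_vs^{N_v}$, and set
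\[
k_v:=2,\qquad t_v:=\frac{N_v-m+2}2,\qquad P_v(u):=c_v+\tfrac12\ip{u}{\mathsf B_vu},\qquad \mathsf B_v:=\nabla^2P_o(e)|_{e^\perp}.
\]
\end{definition}

The tree is finite (Lemma~\ref{lem:geom}) and does not depend on the noise.

\subsection{Small-stepsize scaling limit}

For a vertex $v\ne o$ in the direction $e$, the longitudinal and transversal noise strengths are
\[
D:=\ip{e}{Ae},\qquad T:=\tr A-D,\qquad\text{with ratio}\quad\tau:=T/D .
\]
Define
\begin{equation}\label{eq:indices}
\lambda_o:=\frac{\tr A}{m},\qquad \lambda_v:=\frac{D+t_vT}{N_v},\qquad I_v:=\frac{\lambda_v-\lambda_o}{D},\qquad \kappa_v:=\frac{p_vT}{k_vD}.
\end{equation}
Put $I_o:=0$, and $J_v:=0$ for the root and its children. For the other vertices put
\[
J_v:=J_{v^-}+(\tau-1)\Bigl(\frac1{k_v}-\frac1{k^*}\Bigr),\qquad k^*:=\max\{k_{v'}:v'\text{ is a child of }v^-\}.
\]
The \emph{weight} of a vertex is
\[
\omega_v:=\alpha^{I_v}L^{J_v}.
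\]

The rescaled iterate at the root is $Y_o:=\alpha^{-1/m}W_\alpha$. At $v\neq o$, write $W_\alpha=se+y$ and set
\[
Y_v:=(R,u):=\Bigl(\frac{s^{N_v}}{\alpha},\ \frac{y-\phi_v(s)}{s^{t_v}}\Bigr)\in(0,\infty)\times e^\perp ,
\]
with the convention $\varphi(Y_v)=0$ if $s\le0$. Thus $v$ describes a region of length $\alpha^{1/N_v}$ and width $\alpha^{t_v/N_v}$ along the curve $\phi_v$.

The limit measure $\nu_o$ at the root is a nonzero positive Radon measure $\nu$ on $E$ that satisfies
\begin{equation}\label{eq:nuo}
\int\bigl(\tr(A\nabla^2\varphi)-\ip{\nabla P_o}{\nabla\varphi}\bigr)d\nu=0\quad(\varphi\in C_c^\infty),\qquad
\int_{|w|\le S}(1+P_o)\,d\nu=o(S^2)\quad(S\to\infty).
\end{equation}
At $v\ne o$ the limit measure is
\begin{equation}\label{eq:nuv}
\nu_v(dR,du):=R^{\lambda_v/D-1}\,Z_v(R)^{\tau}\,dR\;\gamma_R(du).
\end{equation}
If $q=2$, then $Z_v(R):=\int e^{-RP_v(u)/T}du$ and $\gamma_R(du):=Z_v(R)^{-1}e^{-RP_v(u)/T}du$. If $q\ge3$, then $Z_v(R):=R^{-1/2}e^{-c_vR/T}$ and $\gamma_R:=N(0,\mathsf C/R)$, where $\mathsf B_v\mathsf C+\mathsf C\mathsf B_v=2A|_{e^\perp}$. We write $|\nu_v|\in(0,\infty]$ for the total mass.

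\begin{theorem}[Mass and limit law at every vertex]\label{thm:all}
Under Assumptions~\ref{ass:H}, \ref{ass:N} and \ref{ass:C}, the measure $\nu_o$ exists and is unique up to a constant factor. There are numbers $\mathfrak z_\alpha>0$, and constants $C_v>0$ depending only on the tree and on $A$, such that for every vertex $v$ and every compactly supported continuous $\varphi$,
\[
\lim_{\alpha\downarrow0}\frac{\E\varphi(Y_v)}{\mathfrak z_\alpha\,\alpha^{I_v}L^{J_v}}=C_v\int\varphi\,d\nu_v .
\]
\end{theorem}

Call the edge from $v^-$ to $v$ \emph{critical} if $\kappa_v=1$, and give it the weight $L\omega_v$. Among all vertices and critical edges, those of largest weight as $\alpha\downarrow0$ are \emph{dominant}. Critical edges occur only for $\Sigma$ in a finite union of hyperplanes.

\begin{theorem}[Scaling limit and stationary loss]\label{thm:limit}
Suppose in addition that no edge is critical, and let $\mathcal V_*$ be the set of dominant vertices. Then $|\nu_v|<\infty$ for $v\in\mathcal V_*$. Let $(\mathsf p_v)_{v\in\mathcal V_*}$ be the probability vector proportional to $C_v|\nu_v|$. For every $v\in\mathcal V_*$ and every compactly supported continuous $\varphi$,
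\[
\E\varphi(Y_v)\longrightarrow\frac{\mathsf p_v}{|\nu_v|}\int\varphi\,d\nu_v,
\qquad\text{and}\qquad
\frac{\E f(W_\alpha)}{\alpha}\longrightarrow\sum_{v\in\mathcal V_*}\mathsf p_v\lambda_v .
\]
\end{theorem}

Different vertices describe disjoint regions, so these limits account for all the mass.

\begin{corollary}[Arbitrary covariance]\label{cor:critical}
Under the assumptions of Theorem~\ref{thm:all}, $\log|W_\alpha|/\log\alpha$ converges in law. The limit is a mixture, with positive weights, of the point masses at $1/N_v$ for the dominant vertices and the uniform laws on $[1/N_v,1/N_{v^-}]$ for the dominant critical edges.
\end{corollary}

\begin{remark}
If there is no zero direction, the tree is the root alone. Theorem~\ref{thm:limit} then gives the $\alpha^{1/m}$ limit of \cite{ZMM}, without convexity.

If $q=2$ and $A$ is scalar, then $J_v=0$ and $\min_v\lambda_v/D=\min_v(1+t_v)/N_v$ is the real log canonical threshold of $f$; compare \cite{Varchenko,PSS}. In general $\lambda_v$ is a noise-weighted version of this threshold. Within one direction, SGD selects a vertex with the smallest stationary loss $\lambda_v$. Between directions it compares $(\lambda_v-\lambda_o)/D$, which need not give the same order.
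\end{remark}

\section{Applications}\label{sec:app}

In these examples the formula for $H$ is required only near the origin, and $W_\alpha=X_\alpha$.

\subsection{Two crossing valleys}

Let $H=x_1^2x_2^2+x_1^6+x_2^8$. The root has four children, all leaves with $p=k=2$ and $P(u)=1+u^2$. In the directions $\pm e_1$ we have $(t,N)=(2,6)$ and $\kappa=\Sigma_{22}/\Sigma_{11}$. In the directions $\pm e_2$ we have $(t,N)=(3,8)$ and $\kappa=\Sigma_{11}/\Sigma_{22}$. Opposite directions have the same constants $C_v$, by symmetry.

If $\Sigma_{11}>\Sigma_{22}$, then $(\alpha^{-1/6}X_{\alpha,1},\alpha^{-1/3}X_{\alpha,2})$ converges to the law with density proportional to
\[
|y_1|^{1-\Sigma_{22}/\Sigma_{11}}\exp\Bigl(-\frac{2y_1^6}{\Sigma_{11}}-\frac{2y_1^2y_2^2}{\Sigma_{22}}\Bigr),
\qquad\text{and}\qquad \frac{\E H(X_\alpha)}\alpha\to\frac{\Sigma_{11}+2\Sigma_{22}}{12}.
\]
If $\Sigma_{11}<\Sigma_{22}$, then $(\alpha^{-3/8}X_{\alpha,1},\alpha^{-1/8}X_{\alpha,2})$ converges to the law with density proportional to
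\[
|y_2|^{1-\Sigma_{11}/\Sigma_{22}}\exp\Bigl(-\frac{2y_2^8}{\Sigma_{22}}-\frac{2y_1^2y_2^2}{\Sigma_{11}}\Bigr),
\qquad\text{and}\qquad \frac{\E H(X_\alpha)}\alpha\to\frac{3\Sigma_{11}+\Sigma_{22}}{16}.
\]
If $\Sigma_{11}=\Sigma_{22}$, then $\log|X_\alpha|/\log\alpha$ has a limit law with positive density on $(1/8,1/4)$.

No effective temperature reproduces the first two cases. In the first, SGD gives the set $\{S^{-1}\le\alpha^{-1/6}|x_1|\le S\}$ mass close to one when $S$ is large. The integral of $e^{-\beta H}$ over this set is at most $4\sqrt{\pi/\beta}\log S$. Its integral over a fixed ball is at least $c\beta^{-1/2}\log\beta$ for $\beta\geq2$. For bounded $\beta$ the Gibbs density on the ball is bounded. Hence the Gibbs mass of the set tends to zero, uniformly in $\beta>0$. The second case is the same.

\subsection{A transition in every dimension}

Let $H=\sum_{i<j}x_i^2x_j^2+\sum_ix_i^6$ on $\R^d$, $d\ge3$. The zero directions are $\pm e_i$, with $\kappa=(\tr\Sigma-\Sigma_{ii})/\Sigma_{ii}$. If $\Sigma_{ii}<\frac12\tr\Sigma$ for every $i$, the root is dominant and $\alpha^{-1/4}X_\alpha$ converges in law. If one coordinate carries more than half of the total variance, the iterate moves out along that axis to the distance $\alpha^{1/6}$. In that case $X_{\alpha,i}^6/\alpha$ converges to the Gamma law with shape $(1-\kappa)/6$ and scale $\Sigma_{ii}/2$.

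\subsection{A branching valley}

Let $H=\bigl((x_2-x_1^2)^2+x_1^{12}\bigr)\bigl((x_2+x_1^2)^4+x_1^{12}\bigr)$, so that $\tau=\Sigma_{22}/\Sigma_{11}$. In each of the directions $\pm e_1$ there is a vertex with $(t,N)=(2,12)$ and $P(u)=(u-1)^2(u+1)^4$. Its two children have $(k,t,N)=(4,3,16)$ and $(2,6,20)$. The three values of $\lambda/D$ are $(1+2\tau)/12$, $(1+3\tau)/16$ and $(1+6\tau)/20$. Therefore, in probability,
\[
\frac{\log|X_\alpha|}{\log\alpha}\longrightarrow
\begin{cases}1/12,&\tau>1,\\ 1/16,&1/9\le\tau<1,\\ 1/20,&\tau<1/9.\end{cases}
\]
At $\tau=1/9$ the two branches have the same power of $\alpha$, and the logarithm decides. The branch with $N=20$ then has probability of order $L^{-2/9}$.

\section{Proofs of the main results}\label{sec:proofs}

We first reduce stationarity to one inequality for test functions on $E$. We then follow the mass from the root to the leaves. Constants $c,C$ may change from line to line and never depend on $\alpha$. Fix $\delta\le1/(4M^2)$ such that $1/\delta$ and all $t_v/\delta$ are integers.

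\subsection{Reduction and normalization}

Let $\mu$ be a positive multiple of the law of $W_\alpha$ on the event $|X_\alpha|\le\alpha^\delta$. It is carried by $\mathbb B:=\{|w|\le3\alpha^\delta\}$. Put $U:=f/\alpha$ and
\[
\cL\varphi:=\tr(A\nabla^2\varphi)-\ip{dU}{d\varphi}_G,\qquad
\cE\varphi:=|\nabla\varphi|+\alpha^\delta|\nabla^2\varphi|+\sum_{j=3}^{j_0}\alpha^{j-2}|\nabla^j\varphi| .
\]

\begin{lemma}\label{lem:stat}
We have $\PP(|X_\alpha|>\alpha^\delta)=O(\alpha^\infty)$. For each $j_0\ge3$ there is $C$ such that, for all smooth $\varphi$ on $\mathbb B$,
\begin{equation}\label{eq:stat}
\Bigl|\int\cL\varphi\,d\mu\Bigr|\le C\int\cE\varphi\,d\mu+C\alpha^{j_0-1}\|\varphi\|_{C^{j_0+1}}\,\mu(\mathbb B).
\end{equation}
\end{lemma}

Nothing else about the recursion will be used. The next lemma provides coordinates $(\sigma,n)$ along and across each valley. We write $\hat P_v$ for the homogeneous part of $P_v$ of top degree $k_v$.

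\begin{lemma}\label{lem:geom}
The tree is finite. For each $v\neq o$, dropping the index $v$, we have $N\le M$, $p\geq0$, $p+k\ge m$, and $\hat P$ is positive definite. There are coordinates $(\sigma,n)\in(0,\infty)\times e^\perp$, defined for small $\sigma$ and $|n|\le\sigma$, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The derivatives of order $j\ge0$ of $w-\sigma e-n$ are $O(\sigma^{1+\delta-j})$. Also $y-\phi(s)=n+O(\sigma^\delta|n|)$.
\item The inverse metric is $I+O(\sigma^\delta)$, and its mixed $(\sigma,n)$ entries are $O(\sigma^{\delta-1}|n|)$.
\item The remainder $f_1:=f-\sigma^p\hat P(n)$ satisfies, whenever $\max(|n|,\sigma^{t})\le\ell\le\sigma^{t_{v^-}}$,
\[
|f_1|+\sigma|\partial_\sigma f_1|+\ell|\partial_nf_1|\le C\sigma^p\ell^k\bigl(\sigma^\delta+\ell/\sigma^{t_{v^-}}+\sigma^t/\ell\bigr).
\]
\item In the variables $\sigma$ and $u=n/\sigma^t$, the remainder $f_2:=\sigma^{-N}f-P(u)$ satisfies
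\[
|f_2|+\sigma|\partial_\sigma f_2|+|\partial_uf_2|\le C\sigma^\delta(1+|u|)^C .
\]
\end{enumerate}
\end{lemma}

Fix a small $c_0$ and a large $C_0$. By (c), on the \emph{wall} $\{C_0\sigma^{t_v}\le|n|\le c_0\sigma^{t_{v^-}}\}$ of $v$,
\begin{equation}\label{eq:wall}
f\asymp\ip{n}{\partial_nf}\asymp\sigma^{p_v}|n|^{k_v},\qquad \sigma|\partial_\sigma f|+|n||\partial_nf|\le Cf .
\end{equation}
Put $r_v:=\alpha^{1/N_v}$ and $\Lambda(r):=1+r/r_o$, and write $\Lambda=\Lambda(|w|)$. Define the \emph{horn} and the \emph{cells} of $v\ne o$ by
\[
\cH_v:=\{|w|\ge r_{v^-},\ |n|\le c_0\sigma^{t_{v^-}}\},\qquad \cC_v(r):=\cH_v\cap\{r/4\le|w|\le16r\},
\]
and put $\cH_o:=\mathbb B$. The horns of the children of $v$ are disjoint subsets of $\cH_v$. Let $\cP_v$ be what remains of $\cH_v$ when they are removed. The sets $\cP_v$ partition $\mathbb B$. By (d) and \eqref{eq:wall},
\begin{equation}\label{eq:piece}
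U\ge c(|w|/r_v)^{N_v}\quad\text{on }\cP_v\cap\{|w|\ge r_v\}.
\end{equation}

The definitions \eqref{eq:indices} give
\begin{equation}\label{eq:algebra}
\frac{\lambda_v}{D}-\frac{\tau}{k_v}=\frac{1-\kappa_v}{N_v},\qquad
\frac{\lambda_{v^-}}{D}-\frac{\tau}{k_v}=\frac{1-\kappa_v}{N_{v^-}},\qquad
\alpha^{I_v-I_{v^-}}=\Bigl(\frac{r_v}{r_{v^-}}\Bigr)^{1-\kappa_v}.
\end{equation}
Define $\sw:=1$ on $\cP_o$ and $\sw:=\alpha^{I_v}\min(1,|w|/r_v)^{1-\kappa_v}$ on $\cP_v$. By \eqref{eq:algebra}, $c\Lambda^{-C}\le\sw\le C\Lambda$.

Let $\eta>0$ be a small constant, to be fixed in Appendix~\ref{app:vertex}. Put $c_1:=\delta/(2M)$, $\eta_1:=\eta/(2M)$ and $\eta_2:=c_1\eta_1/2$. We choose the multiple in the definition of $\mu$ so that
\begin{equation}\label{eq:norm}
\int\Lambda^{-\eta_2}\sw^{-1}d\mu=1 .
\end{equation}
This gives an upper bound on the mass of every region. We will have to show that the normalized measure does not vanish in the limit.

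By \eqref{eq:norm}, $\int\Lambda^{-2}d\mu\le C$ and $\mu(\mathbb B)\le C/\alpha$. All our test functions satisfy $|\nabla^j\varphi|\le C_j\alpha^{-C-2j/3}$, so the last term of \eqref{eq:stat} is smaller than any prescribed power of $\alpha$ when $j_0$ is large.

\subsection{Mass along the tree}

Call an $\alpha$-dependent set \emph{negligible} if the $\mu$-integral of $\Lambda^K$ over it stays bounded, for every $K$. A negligible set on which $\Lambda\ge\alpha^{-c}$ has mass $O(\alpha^\infty)$.

\begin{lemma}\label{lem:energy}
For every $\theta>0$ the set $\{U\ge\Lambda^\theta\}$ is negligible.
\end{lemma}

Fix $0\le\chi_0\in C_c^\infty(1/2,4)$ with $\chi_0\ge1$ on $[1,2]$. The \emph{amplitude} of the edge leading to $v$, at radius $r$, is
\[
\sa_v(r):=\frac{\int_{\cH_v}\chi_0(|w|/r)\,d\mu}{\omega_v\,(r/r_v)^{1-\kappa_v}\int\chi_0(x)x^{-\kappa_v}dx}.
\]
It is nearly constant away from the ends of the edge.

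\begin{lemma}\label{lem:edge}
Suppose that $\Gamma:=\min(r/r_{v^-},r_v/r)\ge\max(C,\Lambda(r)^{\eta_1})$ and $r\le r'\le2r$. Then for every $K$,
\[
\omega_v(r/r_v)^{1-\kappa_v}|\sa_v(r')-\sa_v(r)|\le C\Gamma^{-c_1}\mu(\cC_v(r))+C_K\Lambda(r)^{-K}.
\]
\end{lemma}

Put $r_v^\pm:=r_v\alpha^{\mp\eta/(2N_v)}$ for $v\ne o$, and $r_o^+:=Cr_o$. The lemma applies on $[r_{v^-}^+,r_v^-]$. By \eqref{eq:norm}, $\mu(\cC_v(r))\le C\Lambda(r)^{\eta_2}\alpha^{I_v}(r/r_v)^{1-\kappa_v}$. Moreover, either $J_v=0$ or $\Gamma\ge\alpha^{-c}$. Hence
\begin{equation}\label{eq:increments}
|\sa_v(r')-\sa_v(r)|\le C\Gamma^{-c_1/3},\qquad r_{v^-}^+\le r\le r_v^-,\quad r\le r'\le2r,
\end{equation}
and these bounds are summable over dyadic radii.

The next two lemmas treat the root and the other vertices. Both concern a sequence $\alpha\downarrow0$.

\begin{lemma}\label{lem:root}
Suppose that the image of $\mu$ under $w\mapsto w/r_o$ converges vaguely to $\nu$. Then $\nu$ satisfies \eqref{eq:nuo}. Any two nonzero positive solutions of \eqref{eq:nuo} are proportional. For each child $v$ of the root, $\sa_v$ is bounded on $[r_o,r_v^-]$ and converges uniformly on $[r_oL,r_v^-]$ to a constant. This constant is a linear function of $\nu$, and it is positive if $\nu\ne0$.
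\end{lemma}

\begin{lemma}\label{lem:vertex}
Let $v\ne o$ and suppose that $\sa_v(r_v^-)\to a\in[0,\infty)$. The following hold, with positive constants $C'_v$ and $C_{v,v'}$ depending only on the tree and on $A$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The image of $\omega_v^{-1}\mu|_{\cH_v}$ under $Y_v$ converges vaguely to $C_v'a\,\nu_v$. The integrals of $\psi(R)$ and $\psi(R)U$ also converge for $\psi\in C_c^\infty(0,\infty)$, with $RP_v(u)$ in place of $U$ in the limit.
\item The amplitude $\sa_v$ is bounded on $[r_v^-,r_v]$ and tends to $a$ uniformly on $[r_v^-,r_v/L]$. For each child $v'$ of $v$, $\sa_{v'}\to C_{v,v'}a$ uniformly on $[r_vL,r_v^+]$.
\item For $r_v^-\le r\le r_v^+$,
\[
\int_{\cC_v(r)}(1+U)\,d\mu\le C\omega_v(r/r_v)^{1-\kappa}.
\]
Here $\kappa=\kappa_v$ if $r\le r_v$. If $r>r_v$, then $\kappa$ is the minimum of $\kappa_{v'}$ over the children of $v$, or $\kappa=2$ if $v$ is a leaf.
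\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:norm}, every sequence $\alpha\downarrow0$ has a subsequence along which the hypothesis of Lemma~\ref{lem:root} holds for some $\nu$. Start from that lemma and apply Lemma~\ref{lem:vertex} and \eqref{eq:increments} alternately. The conclusions of Lemma~\ref{lem:vertex} follow at every $v\neq o$. The limit $a_v$ of $\sa_v(r_v^-)$ is a fixed positive multiple of the limit amplitude of the first edge on the path to $v$.

We claim that $\nu\neq0$. It suffices to show that
\begin{equation}\label{eq:tight}
\int_{\cP_v\cap\{r\le|w|\le2r\}}\sw^{-1}d\mu\le C\Lambda(r)^{\eta_2/2},\qquad r\ge r_o .
\end{equation}
Indeed, the region $\Lambda\ge S$ then contributes at most $CS^{-\eta_2/2}$ to \eqref{eq:norm}, so a bounded region contributes at least $1/2$.

For $v=o$, \eqref{eq:tight} follows from \eqref{eq:piece} and Lemma~\ref{lem:energy}. For a child of the root and $r\le r_v$, it follows from the boundedness of $\sa_v$. In all other cases $\Lambda(r)\ge\alpha^{-c}$, so a bound by a power of $L$ is enough. For $r\le r_{v^-}L$ use (iii) at $v^-$. For $r_{v^-}L\le r\le r_v$ use the boundedness of $\sa_v$. For $r\ge r_v$, combine (iii), \eqref{eq:piece} and Lemma~\ref{lem:energy} to get
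\begin{equation}\label{eq:beyond}
\mu(\cP_v\cap\{|w|\ge r\})\le C\omega_v\,r_v/r .
\end{equation}

Thus $\nu$ is a nonzero solution of \eqref{eq:nuo}. Fix one such solution $\nu_o$. Along any subsequence as above, $\nu=c\nu_o$ with $c>0$. By Lemmas~\ref{lem:root} and \ref{lem:vertex}, $\omega_v^{-1}\int\varphi(Y_v)d\mu\to cC_v\int\varphi\,d\nu_v$, where $C_o=1$ and $C_v>0$ does not depend on the subsequence. Finally put $\mathfrak z_\alpha:=\E\varphi_0(Y_o)/\int\varphi_0d\nu_o$ for a fixed nonzero $0\le\varphi_0\in C_c(E)$. The factor $c$ cancels in the ratio in the theorem, and the event $|X_\alpha|>\alpha^\delta$ contributes $O(\alpha^\infty)$. So the limit holds along the whole family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Work along a subsequence as above. Let $\omega_*\ge1$ be the dominant weight and $I_*:=\min_vI_v$. We estimate the integral of $1+U$ region by region.

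On $[r_{v^-}^+,r_v^-]$ the amplitude is bounded and $\kappa_v\neq1$. By \eqref{eq:algebra}, a cell has mass at most $C\omega_*\Gamma^{-c}$; powers of $L$ occur only when $\Gamma\ge\alpha^{-c}$. Since $\Gamma\ge\Lambda(r)^{\eta_1}$, Lemma~\ref{lem:energy} with small $\theta$ gives a bound of the same form for the integral of $1+U$.

If $I_v>I_*$, the range $[r_v^-,r_v^+]$ contributes $o(\omega_*)$ by (iii), because $\eta$ is small. If $I_v=I_*$, then \eqref{eq:algebra} gives $\kappa_v<1$ and $\kappa_{v'}>1$ for all children. The bound (iii) then decays geometrically on both sides of $r_v$. For $v\neq o$ the part of $\cP_v$ beyond $r_v^+$ is negligible, and so is $\cP_o$.

Remove the sets $\cH_v\cap\{r_v/S\le|w|\le Sr_v\}$ for dominant $v\neq o$, and the ball $\{|w|\le Sr_o\}$ if the root is dominant. We have shown that the integral of $1+U$ over the rest is at most $(CS^{-c}+o(1))\omega_*$. With (i), this shows that $|\nu_v|<\infty$ for dominant $v$ and that $\omega_*^{-1}\mu(\mathbb B)\to c\sum_{\mathcal V_*}C_v|\nu_v|$. It also shows that $\E f(W_\alpha)/\alpha$ converges to the $\mathsf p$-average of the means of $RP_v(u)$, or of $P_o$, under $\nu_v/|\nu_v|$.

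It remains to compute these means. For $v\ne o$, the $\gamma_R$-mean of $RP_v$ is $\bar F=-TR\,Z_v'/Z_v$. The density $\mathsf n=R^{\lambda_v/D}Z_v^\tau$ of $\log R$ therefore satisfies $DR\,\mathsf n'=(\lambda_v-\bar F)\mathsf n$. Integrating in $dR/R$ shows that the mean is $\lambda_v$. At the root, use in \eqref{eq:nuo} the function $|w|^2$ cut off at radius $S$. Its image under the generator is bounded by $C(1+P_o)$, which is integrable. Letting $S\to\infty$ gives $\int(2\tr A-2mP_o)d\nu_o=0$, so the mean is $\lambda_o$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
The preceding mass bounds change only at critical edges. One with $I_v>I_*$ has mass $o(\omega_*)$. Let $\kappa_v=1$ and $I_v=I_*$. Every child of $v^-$ has $\kappa\ge1$. If $v^-\neq o$, then $k_v=k^*$ by \eqref{eq:algebra}. So $\omega_v=\omega_{v^-}$ in all cases.

Integrate the relation $\sa_v\to a_v>0$ in $dr/r$. For $1/N_v\le x<x'\le1/N_{v^-}$, the part of $\cH_v$ with $\alpha^{x'}\le|w|\le\alpha^x$ and $r_{v^-}L\le|w|\le r_v/L$ has mass $(a_v+o(1))(x'-x)L\omega_v$. The parts of $\cH_{v^-}$ and $\cH_v$ with radii in $[r_{v^-},r_{v^-}L]$ and $[r_v/L,r_v]$, respectively, have mass $O(\omega_v\log L)$. The adjacent noncritical edges have geometrically decaying masses, and \eqref{eq:beyond} covers what is left. Hence, up to a fraction $o(1)$, the mass lies on the dominant critical edges, uniformly in $\log|w|$, and at the dominant vertices. Their relative masses do not depend on the subsequence.
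\end{proof}

\section{Conclusion}

At a nonconvex flat minimum, the objective supplies a finite list of candidate scales, and the noise covariance chooses among them. The choice is made by the numbers $I_v$, with ties broken by $J_v$. The resulting law is explicit away from the root, and it can be asymptotically singular to every Gibbs law under arbitrarily weak anisotropy.

Three cases are not covered. In corank three or more, the leading form may vanish degenerately or on a cone of dimension at least two. In the latter case the valleys no longer form a tree and can carry stationary currents. Nonisolated minima raise the same issue when the zero set contains cycles. Finally, (N3) excludes noise that vanishes in the flat directions, as it does in well-specified singular models.

\appendix

\section{Reduction and geometry}

\subsection{Proof of Lemma~\ref{lem:flat}}

Use an orthonormal eigenbasis of $\nabla^2H(0)$, with eigenvalues $b_i\ge0$. By the Poincar\'e--Dulac theorem \cite[\S23]{Arnold}, a formal change of variables tangent to the identity leaves in the $i$th component of the vector field $h$ only monomials $x^a$ with $\sum_la_lb_l=b_i$. Call the new variables $w$ if $b_i=0$ and $w'$ if $b_i>0$. The $w$-components of the field then do not involve $w'$, and the $w'$-components vanish at $w'=0$.

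By Borel's lemma there is a smooth change of variables for which both statements hold up to terms vanishing to infinite order at the origin. Let $\Pi(x):=w$, and let $\iota(w)$ be the point with coordinates $(w,0)$. Up to such terms, $h$ is tangent to $\iota(E)$. Its tangential component is $\operatorname{grad}_Gf$, which proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}

Write $g_x=g(x,\cdot)$ and $\hat g_x:=\sum_{k\ge1}Q^kg_x$. By (N1) and (N2), $x\mapsto\hat g_x\in\mathcal B^d$ is Lipschitz near the origin, and $\hat g_x-Q\hat g_x=Qg_x$. The matrix $\mathsf M:=\frac12(g_0g_0^\top+g_0\hat g_0^\top+\hat g_0g_0^\top)$ has entries in $\mathcal B$ and mean $\Sigma/2$. So $\hat{\mathsf M}:=\sum_{k\ge1}(Q^k\mathsf M-\Sigma/2)$ is bounded, and $\hat{\mathsf M}-Q\hat{\mathsf M}=Q\mathsf M-\Sigma/2$. For smooth $\Phi$ put
\[
\tilde\Phi(x,\xi):=\Phi(x)-\alpha\ip{\nabla\Phi(x)}{\hat g_x(\xi)}+\alpha^2\tr\bigl(\hat{\mathsf M}(\xi)\nabla^2\Phi(x)\bigr).
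\]
Near the origin a step has size $O(\alpha)$. Expand the mean one-step increment $\Delta\tilde\Phi$ by Taylor's formula. The coefficient of $\nabla\Phi(x)$ is $-\alpha(h+Qg_x+Q\hat g_x-\hat g_x)+O(\alpha^2)$. The coefficient of $\nabla^2\Phi(x)$ is $\alpha^2(Q\mathsf M+Q\hat{\mathsf M}-\hat{\mathsf M}+O(|x|+\alpha))$. Hence
\begin{multline}\label{eq:expansion}
\alpha^{-2}\Delta\tilde\Phi=-\alpha^{-1}\ip{h}{\nabla\Phi}+\tfrac12\tr(\Sigma\nabla^2\Phi)\\
+O\Bigl(|\nabla\Phi|+(|x|+\alpha)|\nabla^2\Phi|+\sum_{j=3}^{j_0}\alpha^{j-2}|\nabla^j\Phi|+\alpha^{j_0-1}\|\Phi\|_{C^{j_0+1}}\Bigr).
\end{multline}

\emph{Concentration.} The Bochnak--\L ojasiewicz inequality \cite{BL} states that $|x||\nabla\Psi|\ge c|\Psi|$ near the origin for analytic $\Psi$ with $\Psi(0)=0$. Applied to the Taylor polynomial of $H$ of degree $M$, it gives $|h(x)|\ge c|x|^{M-1}$ on a ball $|x|\le r_1$. Choose $H_1>0$ with $H\ge2H_1$ on $r_1/2\le|x|\le r_1$. Choose $r_0$ with $H\le H_1/2$ on $|x|\le r_0$.

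Let $V:=\exp(\alpha^{-1/2}\min(\tilde H,H_1))$ for $|x|\le r_1$, and $V:=\exp(\alpha^{-1/2}H_1)$ elsewhere. Where $V$ takes its maximal value, $\Delta V\le0$. Elsewhere the increments of $\tilde H$ are $O(\alpha)$, so \eqref{eq:expansion} gives
\[
\Delta V\le(-\alpha^{1/2}|h|^2+C\alpha)V .
\]
The right side is at most $-\alpha V$ unless $|x|\le\alpha^{1/(4M)}$, in which case $\tilde H\le C\alpha^{1/(2M)}$. Since $\int\Delta V\,d\pi_\alpha=0$,
\[
\int_{|x|\le r_0}V\,d\pi_\alpha\le C\exp\bigl(C\alpha^{1/(2M)-1/2}\bigr)\,\pi_\alpha(|x|\le r_0).
\]
For $\alpha^\delta\le|x|\le r_0$ we have $\tilde H\ge c\alpha^{M\delta}\ge c\alpha^{1/(4M)}$. Markov's inequality gives the first claim.

\emph{The inequality.} Let $\Phi$ be $\varphi\circ\Pi$ times a cutoff that equals one on $|x|\le\frac32\alpha^\delta$ and vanishes for $|x|\ge2\alpha^\delta$. Then $\int\Delta\tilde\Phi\,d\pi_\alpha=0$. States with $|x|>r_0$ cannot reach the support in one step, by (N2). States with $\alpha^\delta<|x|\le r_0$ have relative contribution $O(\alpha^\infty)\|\varphi\|_{C^2}$. For $|x|\le\alpha^\delta$, \eqref{eq:expansion}, Lemma~\ref{lem:flat} and the chain rule give \eqref{eq:stat}. \qed

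\subsection{Proof of Lemma~\ref{lem:geom}}

Consider the expansion of $f(se+\phi_v(s)+y)$, and let $(i,j)$ be the exponent of $s$ and the degree in $y$ of a nonzero term. We claim that
\begin{equation}\label{eq:newton}
i+jt_{v^-}\ge N_{v^-},\qquad i+jt_v\ge N_v ,
\end{equation}
and that the terms with $(i,j)=(p,k)$ form $s^p\hat P(y)$.

Let $q=2$. Inductively, substituting $y=s^{t_{v^-}}u$ gives $s^{N_{v^-}}$ times a translate of $P_{v^-}$, plus terms of higher order; at the root read $P_o(e+u)$. This translate is nonnegative and vanishes to the exact order $k$ at zero. This proves the first inequality. It also shows that the inequality is strict for $j<k$, that $k$ is even and that $a_{pk}>0$. Since $f\ge c|w|^M$, there is a term with $j=0$. So $t_v$ is well defined and exceeds $t_{v^-}$. The second inequality holds for $j<k$ by the definition of $t_v$. For $j\ge k$ it follows from the first, with equality only at $(p,k)$. Hence $P_v$ has degree $k$ and is not a monomial.

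A child $v'$ of $v$ has $k_{v'}\le k$ and $p_{v'}=p+(k-k_{v'})t$. This gives $p\ge0$ and $p+k\ge m$ by induction. On an infinite path $k$ would eventually be constant. Then $P_v=a(u-c)^k$ with $c\ne0$, so $P_v$ contains the power $u^{k-1}$, and $t_v=i-p$ introduces no new denominator. The $N_v$ would tend to infinity. But $f\ge c|w|^M$ forces $N_v\le M$. So the tree is finite.

Let $q\ge3$. The function $s^{-m}f(se+s\vartheta)$ is smooth in $(s,\vartheta)$, and at $s=0$ it has a nondegenerate minimum, of value zero, at $\vartheta=0$. The implicit function theorem gives a smooth $\phi_v=O(s^2)$, and $m<N_v\le M$. The expansion has no term with $j=1$. Terms with $j=0$ have $i\ge N_v$, and terms with $j\ge2$ have $i+j\ge m$. This proves the claim.

Now let $\mathsf c(\sigma):=\sigma e+\phi(\sigma)$, and define the coordinates by
\[
w=\mathsf c(\sigma)+n-\frac{G(\mathsf c'(\sigma),n)}{G(\mathsf c'(\sigma),e)}\,e ,
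\]
with $G$ evaluated at $\mathsf c(\sigma)$. Both $\phi(\sigma)/\sigma$ and the coefficient of $n$ in the last term are smooth functions of $\sigma^\delta$ that vanish at zero. This gives the derivative bounds in (a), and the map is a diffeomorphism for small $\sigma$. The coordinate directions are $G$-orthogonal on $n=0$, and the metric has first derivatives $O(\sigma^{\delta-1})$. This gives (b).

Moreover $s=(1+\epsilon_1)\sigma$ and $y-\phi(s)=(I+\epsilon_2)n$, where $\epsilon_1,\epsilon_2$ are smooth functions of $(\sigma^\delta,n/\sigma)$ that vanish with the first argument. This completes (a). It also shows that each monomial of type $(i,j)$ becomes the same monomial in $(\sigma,n)$, plus $\sigma^{i+\delta}$ times a form of degree $j$ in $n$ with coefficients smooth in $(\sigma^\delta,n/\sigma)$.

Truncate the expansion at a high order. The second inequality in \eqref{eq:newton} gives (d). By \eqref{eq:newton}, the ratio $\sigma^i\ell^j/(\sigma^p\ell^k)$ is at most $\ell/\sigma^{t_{v^-}}$ if $j>k$, at most $\sigma^t/\ell$ if $j<k$, and at most $\sigma^\delta$ if $j=k$ and $i>p$. This gives (c). \qed

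\section{Estimates on the edges and at the root}

Let $\zeta$ be the smooth function with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, and $\zeta'(x)$ proportional to $e^{-1/(x(1-x))}$ on $(0,1)$. On $(0,1)$ we have $|\zeta^{(j)}|\le C_j(x(1-x))^{-2j}\min(\zeta,\zeta')$. Hence, for all $j\ge1$, $K\geq1$ and $S\ge1$,
\begin{equation}\label{eq:zeta}
|\zeta^{(j)}|\le S\min(\zeta,\zeta')+C_{j,K}S^{-K}.
\end{equation}
In the coordinates of $v\ne o$ put
\[
\psi_v^{\rm in}:=\log\frac{|n|}{C_0\sigma^{t_v}},\qquad \psi_v^{\rm out}:=3+\log\frac{|n|}{c_0\sigma^{t_{v^-}}},\qquad \hat\sigma:=(\sigma^2+t_v|n|^2)^{1/2}.
\]
The first two functions are set to $+\infty$ outside the chart. For the root put $\hat\sigma:=|w|$ and $\psi_o^{\rm in}:=-\infty$.

\subsection{Proof of Lemma~\ref{lem:energy}}

The ball is covered by the zones
\[
\mathcal A_v:=\{\psi_v^{\rm in}\le1,\ \psi_{v'}^{\rm out}\ge1\text{ for all children }v'\},\qquad
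\mathcal A'_v:=\{\psi_v^{\rm in}\ge1,\ \psi_v^{\rm out}\le1\}\quad(v\ne o).
\]
We prove the claim on each zone, for all $\theta\in(0,1)$ at once. We start with $\mathcal A_o$ and pass from $\mathcal A_{v^-}$ to $\mathcal A'_v$ to $\mathcal A_v$. Fix $K\geq1$ and use a test function
\[
\varphi=\chi\prod_{i\ge0}\zeta_i(\psi_i),\qquad \zeta_0(x):=e^{Kx}\zeta(x),\qquad\zeta_i:=\zeta\quad(i\ge1),
\]
chosen as follows.
\begin{itemize}
\item For $\mathcal A'_v$: $e^{\psi_0}=\alpha^{-1}\sigma^{p_v}|n|^{k_v}(\sigma/r_o)^{-\theta/2}$, $\psi_1=\psi_v^{\rm in}$, and $\chi=1-\zeta(\psi_v^{\rm out}-1)$. Put $\ell_0=\ell_1=|n|$.
\item For $\mathcal A_v$: $e^{\psi_0}=\alpha^{-1}\hat\sigma^{N_v}(\hat\sigma/r_o)^{-\theta/2}$, the other $\psi_i$ are the $\psi^{\rm out}_{v'}$ of the children, and $\chi=1-\zeta(\psi_v^{\rm in}-1)$. Put $\ell_0=\hat\sigma$, and let $\ell_i$ be $|n|$ in the coordinates of the child.
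\end{itemize}
On the support of $\varphi$ we have $|w|\ge cr_o$ and $U\asymp e^{\psi_0}\Lambda^{\theta/2}\ge\Lambda^{\theta/2}$. At points of the support where the $i$th factor is not locally constant,
\begin{equation}\label{eq:good}
\ip{dU}{d\psi_i}_G\ge cU\ell_i^{-2},\qquad|\nabla^j\psi_i|\le C_j\ell_i^{-j},\qquad \ell_i\ge c\max(\alpha^{1/2},r_o\Lambda^{-m}).
\end{equation}
To check this when $\ell_i=|n|$, note that the point lies on a wall. The first bound then follows from \eqref{eq:wall} and Lemma~\ref{lem:geom}(b). The last follows from $\sigma^p|n|^k\ge c\alpha$ and $p+k\ge m$. For $\ell_0=\hat\sigma$, Lemma~\ref{lem:geom}(b) and (d) give $\ip{df}{d\log\hat\sigma}_G=\hat\sigma^{-2}\sigma^N(NP(u)+o(1))$, and $P(u)\ge c$ on the support. At the root use Euler's identity.

Let $\mathcal D:=\chi\sum_i\ell_i^{-2}\zeta_i'(\psi_i)\prod_{l\ne i}\zeta_l(\psi_l)$. Consider first the terms in which $\chi$ is not differentiated. By \eqref{eq:good}, the drift part of $\cL\varphi$ is at most $-cU\mathcal D$. In each term of $\nabla^j\varphi$, single out the differentiated factor with the smallest $\ell_i$, and apply \eqref{eq:zeta} with $S=\Lambda^{\theta/(4j_0)}$ to all differentiated factors. Since $U\le C\Lambda^m$, these terms contribute at most $C\Lambda^{\theta/4}\mathcal D+Cr_o^{-2}\Lambda^{-2}$ to $|\nabla^2\varphi|+\cE\varphi$.

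The terms in which $\chi$ is differentiated are bounded by $Cr_o^{-2}\Lambda^{C}$. They are supported in the intersection $\mathcal N$ of the preceding zone with $\{U\ge c\Lambda^{\theta/2}\}$, which is negligible by induction. For $\mathcal A_o$ there are no such terms. Thus
\[
\cL\varphi+C\cE\varphi\le-\mathcal D+Cr_o^{-2}\bigl(\Lambda^{-2}+\Lambda^C\1_{\mathcal N}\bigr),
\]
and \eqref{eq:stat} gives $r_o^2\int\mathcal D\,d\mu\le C$. At points of the current zone with $U\ge\Lambda^\theta$ and $\Lambda\ge C$, we have $r_o^2\mathcal D\ge c\Lambda^{K\theta/2-2}$. Since $K$ is arbitrary, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

Drop the index $v$ and put $\rho^2:=\sigma^2-(p/k)|n|^2$. Consider the set $\cC(r)\cap\{U\le\Gamma^{c_1}\}$. By \eqref{eq:wall}, on this set $|n|\le\ell:=C(\alpha\Gamma^{c_1}/r^p)^{1/k}$. Since $N_v$ and $N_{v^-}$ are at least $k$,
\[
\ell/\sigma^{t_{v^-}}\le C\Gamma^{c_1-1},\qquad\sigma^t/\ell\le C\Gamma^{-1},\qquad\text{and also}\qquad\sigma^\delta\le C\alpha^{\delta/M}\le C\Gamma^{-2c_1}.
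\]
The vector field $\sigma\partial_\sigma-(p/k)\ip{n}{\partial_n}$ annihilates $\sigma^p\hat P(n)$. So Lemma~\ref{lem:geom}(b) and (c) give $\ip{dU}{d\rho^2}_G=O(\Gamma^{-c_1})$. By (a), up to errors of the same size,
\[
\tr(A\nabla^2\rho^2)=2D-2pT/k,\qquad\ip{\nabla\rho}{A\nabla\rho}=D,\qquad\rho/|w|=1.
\]
Consequently, for a smooth function $\psi$ and $x=\rho/r$,
\begin{equation}\label{eq:bessel}
r^2\cL[\psi(\rho/r)]=D\bigl(\psi''(x)-\kappa\psi'(x)/x\bigr)+O(\Gamma^{-c_1}),\qquad r^2\cE[\psi(\rho/r)]=O(\Gamma^{-c_1}).
\end{equation}

The function $\chi_1(x):=(r'/r)^{\kappa-1}\chi_0(xr/r')-\chi_0(x)$ satisfies $\int\chi_1x^{-\kappa}dx=0$. Define $\psi$ by $\psi(0)=0$ and $D\psi'(x)=x^\kappa\int_0^x\chi_1(y)y^{-\kappa}dy$. Then $\psi'$ is supported in $[1/2,8]$, and the main term of \eqref{eq:bessel} is $\chi_1(x)$.

Apply \eqref{eq:stat} to $\varphi:=\psi(\rho/r)(1-\zeta(\psi_v^{\rm out}-1))$. The cutoff equals one on the set considered above. Outside that set, the derivatives of $\varphi$ are supported where $|w|\ge r/4$ and $U\ge c\Lambda^{c_1\eta_1}$. For the derivatives of the cutoff this holds because $U\asymp(\sigma/r_{v^-})^{N_{v^-}}$ there. On this region $r^2(|\cL\varphi|+\cE\varphi)\le C\Lambda^C$, so it contributes $O(\Lambda(r)^{-K})$ by Lemma~\ref{lem:energy}. Hence
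\[
\Bigl|\int_{\cH_v}\chi_1(|w|/r)\,d\mu\Bigr|\le C\Gamma^{-c_1}\mu(\cC_v(r))+C_K\Lambda(r)^{-K},
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:root}}

Let $\cL_o$ be the operator in \eqref{eq:nuo}. Applying \eqref{eq:stat} to $\varphi(\cdot/r_o)$ gives $\int\cL_o\varphi\,d\nu=0$. By \eqref{eq:norm} and Lemma~\ref{lem:energy}, $\int_{|w|\le S}(1+P_o)d\nu=O(S^{1+\eta_2+\theta})$ for every $\theta>0$. So \eqref{eq:nuo} holds.

\emph{Uniqueness.} By elliptic regularity and the strong maximum principle, a nonzero positive solution has a smooth positive density. For two such densities $\varrho_1,\varrho_2$, a direct computation with the adjoint operator gives
\[
\cL_o^*\sqrt{\varrho_1\varrho_2}=-\tfrac14\sqrt{\varrho_1\varrho_2}\,\bigl|A^{1/2}\nabla\log(\varrho_1/\varrho_2)\bigr|^2 .
\]
Integrate against a radial cutoff $\chi(|w|/S)$. By Euler's identity its image under $\cL_o$ is $O((1+P_o)/S^2)$. By \eqref{eq:nuo} the left side tends to zero as $S\to\infty$. So $\varrho_1/\varrho_2$ is constant.

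\emph{Amplitudes.} For fixed $S$, $\sa_v(Sr_o)$ converges to a number $a(S)$. This is $S^{\kappa-1}$ times a constant multiple of the integral of $\chi_0(|w|/S)$ against $\nu$ over the cone $\{|y|\le c_0s\}$. By \eqref{eq:increments}, the limit $a(\infty)$ exists, $\sa_v$ is bounded, and $\sa_v\to a(\infty)$ uniformly on $[r_oL,r_v^-]$.

\emph{Positivity.} Suppose that $\nu\neq0$ and $a(\infty)=0$. Let $\mathfrak m(S)$ be the $\nu$-mass of the part of the cone with $S/4\le|w|\le16S$. Lemma~\ref{lem:edge} gives
\[
|a(S')-a(S)|\le C_KS^{\kappa-1}\bigl(S^{-c_1}\mathfrak m(S)+S^{-K}\bigr),\qquad S\le S'\le2S .
\]
If $a(S)=O(S^{-\beta})$ with $\beta\ge0$, then $\mathfrak m(S)=O(S^{1-\kappa-\beta})$, and summing from infinity gives $a(S)=O(S^{-\beta-c_1})$. Thus $\mathfrak m$ decays faster than every power.

We contradict this with a subsolution on the cone. Let $\rho^2=s^2-(p/k)|y|^2$, take $B>\max(1+\kappa,2+2p/k)$, take $K>B/c_1$, and put
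\[
\psi:=\rho^B-P_o^K-S_0^B .
\]
Where $\psi\ge0$ we have $\rho\ge S_0$ and $P_o\le\rho^{c_1}$. For large $S_0$ this set avoids the boundary of the cone. The computation leading to \eqref{eq:bessel}, with $P_o$ in place of $U$, gives $\cL_o\rho^B\ge c\rho^{B-2}$ on it.

On the cone $P_o\asymp s^p|y|^k$, $|\nabla P_o|\asymp P_o/|y|$ and $|\nabla^2P_o|\le CP_o/|y|^2$. Therefore
\[
\cL_oP_o^K\le KP_o^K|y|^{-2}(CK-cP_o)\le C_Ks^{2p/k}.
\]
So $\cL_o\psi>0$ on $\{\psi>0\}$ if $S_0$ is large. The function $\varphi:=\psi_+^3$, extended by zero off the cone, is $C^2$ with polynomial growth. It satisfies $\cL_o\varphi\ge0$, strictly on the nonempty set $\{\psi>0\}$. The decay of $\mathfrak m$ allows a cutoff at infinity to be removed in \eqref{eq:nuo}, giving $\int\cL_o\varphi\,d\nu=0$. This is impossible, because $\nu$ has a positive density. \qed

\section{Estimates at a vertex}\label{app:vertex}

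This appendix proves Lemma~\ref{lem:vertex}. Fix $v\neq o$ and drop the index.

\subsection{Fast and slow variables}

We use the coordinates
\[
R=e^z:=\hat\sigma^N/\alpha,\qquad u:=n/\sigma^t,\qquad\text{and put}\quad F:=RP(u).
\]
On compact sets $(R,u)$ differs from $Y_v$ by $o(1)$. The \emph{window} is the set $\{\alpha^\eta\le R\le\alpha^{-\eta},\ |u|\le2\alpha^{-\eta}\}$.

We write $X\lesssim Y$ if $|X|\le C\alpha^{-C'\eta}Y$ with $C'$ independent of $\eta$, and we write $\mathsf O$ for any positive quantity that is $\lesssim1$. The constant $\eta$ is chosen last, so small that these factors are dominated by the positive powers of $\alpha$ below. We write $[\varphi]$ for the sum of the absolute values of $\varphi$ and its $(z,u)$-derivatives up to a fixed order, and $\|\varphi\|$ for its supremum. This order does not depend on $\eta$ and may increase from line to line. Each step shortens the range of $z$ by a bounded amount, which is harmless because the lemma concerns $\alpha^{\eta/2}/C\le R\le C\alpha^{-\eta/2}$.

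Let $\tilde\mu:=\omega_v^{-1}R^{-2/N}\mu$, restricted to the window. By \eqref{eq:norm} its mass is $\lesssim1$. By \eqref{eq:wall} and Lemma~\ref{lem:energy}, the part of $\cH_v$ with $R\ge\alpha^\eta$ and $|u|\ge\alpha^{-\eta}$ has mass $O(\alpha^\infty)$.

If $P$ has zeros, so that $q=2$, denote them by $u_1<\dots<u_{j_*}$. Let $k_j$ be their multiplicities, $k^*:=\max_jk_j$, and $\bar P_i:=\max_{[u_i,u_{i+1}]}P$. Around each $u_j$ fix a small interval, the $j$th \emph{well}. It has radius less than $c_0/2$, $P$ is monotone in it on either side of $u_j$, and $P\le\frac12\min_i\bar P_i$ on it. Let $0\le\beta_j\le1$ be smooth, supported in the well, and equal to one near $u_j$. Put $\cO:=\{u:\sum_j\beta_j<1\}$, so that $P_*:=\inf_\cO P>0$. If $P$ has no zeros, $\cO$ is the whole space.

Define $b:=(tT-D)/N$, so that $b/D+2/N=\lambda_v/D$. Define also $\Omega:=N^{-2}\hat\sigma^{2-2t}$, a function of $z$, and
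\[
\cS:=D\partial_z^2+(b-F)\partial_z,\qquad \cF:=\tr(A|_{e^\perp}\nabla_u^2)-\ip{\nabla_uF}{\nabla_u}.
\]
The operator $\cF$ generates a diffusion in $u$ whose unique invariant law is $\gamma_R$.

For some $\delta_0>0$ independent of $\eta$, each of $\sigma^\delta$, $\sigma^{t-1}$, $|n|/\sigma$ and $|U-F|$ is $\lesssim\alpha^{\delta_0}$ in the window. Lemma~\ref{lem:geom} gives, with errors $\lesssim\alpha^{\delta_0}$,
\begin{gather*}
\hat\sigma^2\ip{\nabla z}{A\nabla z}=N^2D,\qquad\hat\sigma^2\tr(A\nabla^2z)=N(tT-D),\qquad\hat\sigma^2\ip{dU}{dz}_G=N^2F,\\
\hat\sigma^{2t}(\nabla u)A(\nabla u)^\top=A|_{e^\perp},\qquad\hat\sigma^{2t}\cL u=-\nabla_uF,\qquad\hat\sigma^{2t}(\nabla u)A\nabla z=0 .
\end{gather*}
The third identity uses the bound on the mixed entries of the metric, and the fact that $\sigma\partial_\sigma+t\ip{n}{\partial_n}$ annihilates $u$. Since $N\ge2t$, we also have $\sigma^t\ge\alpha^{2/3}$. After decreasing $\delta_0$, it follows that
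\[
\bigl|N^{-2}\hat\sigma^2\cL\varphi-(\cS+\Omega\cF)\varphi\bigr|+\hat\sigma^2\cE\varphi\lesssim\alpha^{\delta_0}\bigl([\varphi]+\Omega[\nabla_u\varphi]\bigr).
\]

Call $\varphi$ \emph{admissible} if it vanishes for $R\le2\alpha^\eta$ and if, for $R\ge\alpha^{-\eta}/2$, it equals a constant $\varphi_j$ on the $j$th well, up to $O(\alpha^\infty)\|\varphi\|$ with derivatives. We extend such a function to $\mathbb B$ by cutting it off at $|u|\asymp\alpha^{-\eta}$ and interpolating to $\sum_j\varphi_j\beta_j(u)$ at $R\asymp\alpha^{-\eta}$. The new derivatives are $O(\alpha^\infty)\|\varphi\|$ or are supported where $U\ge c\alpha^{-\eta}$. So \eqref{eq:stat}, with a fixed large $j_0$, and Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:V}
\int(\cS+\Omega\cF)\varphi\,d\tilde\mu\lesssim\alpha^{\delta_0}\Bigl(\|\varphi\|+\int\Omega[\nabla_u\varphi]\,d\tilde\mu\Bigr).
\end{equation}

\subsection{Transversal equilibrium}

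Let $\sm$ and $\sm_j$ be the $z$-marginals of $\tilde\mu$ and $\beta_j\tilde\mu$. Let $Z_j:=\int\beta_je^{-F/T}du$. For a function $Y(z,u)$, let $\bar Y$ be its $\gamma_R$-mean and let $\bar Y_j:=Z_j^{-1}\int Y\beta_je^{-F/T}du$. From now on a prime denotes $\partial_z$. Thus $\bar F=-TZ'/Z$ and $\bar F_j=-TZ_j'/Z_j$. By Laplace's method, $R^{1/k_j}Z_j$ has a positive limit as $R\to\infty$, and all $z$-derivatives of $Z_j$ are $O(Z_j)$. As $R\to0$, $R^{1/k}Z$ has a positive limit and $\bar F$ is bounded.

Let $Y$ be compactly supported in $z$ within the window. Define $\varphi$, vanishing to the left of the $j$th well, by
\[
T\partial_u\varphi=e^{F/T}\int_{-\infty}^u(Y-\bar Y_j)\beta_je^{-F/T}du'=-e^{F/T}\int_u^\infty(Y-\bar Y_j)\beta_je^{-F/T}du' .
\]
Then $\cF\varphi=(Y-\bar Y_j)\beta_j$. By the monotonicity of $P$ on each side of $u_j$, $\|\varphi\|\lesssim\|Y\|$. Applying \eqref{eq:V} to $\varphi/\Omega$ gives
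\begin{equation}\label{eq:well}
\int Y\beta_j\,d\tilde\mu-\int\bar Y_j\,d\sm_j\lesssim\alpha^{\delta_0}\|Y\| .
\end{equation}

For $q=2$ the same construction without $\beta_j$ loses at most a factor $e^{CR}$, because $P$ is monotone outside a compact set. Put $R_*:=c_*L$ with $c_*$ small. Let $\psi(z)$ be supported in $R\le100R_*$, and let $Y$ be either $F$ or a fixed smooth function of $u$ that is constant near infinity. Then
\begin{equation}\label{eq:global}
\int\psi Y\,d\tilde\mu-\int\psi\bar Y\,d\sm\lesssim\alpha^{\delta_0}e^{CR_*}\|\psi\| .
\end{equation}
For $q\ge3$ this holds with $Y=F$, because $\cF|u|^2=-4(F-\bar F)$.

Let $\sm_0:=R^{b/D}Z^\tau$, which solves $D\sm_0'=(b-\bar F)\sm_0$. Given $\psi$ supported in $R\le100R_*$ with $\int\psi\,\sm_0dz=0$, define $\varphi(z)$, vanishing on the left, by $D\sm_0\varphi'=\int_{-\infty}^z\psi\,\sm_0$. It is constant on the right and hence admissible. Moreover $\cS\varphi=\psi+(\bar F-F)\varphi'$. By \eqref{eq:V} and \eqref{eq:global}, $\int\psi\,d\sm\lesssim\alpha^{\delta_0}e^{CR_*}\|\psi\|$.

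Choose $c_*$ so that these factors $e^{CR_*}$ are at most $\alpha^{-\delta_0/2}$. Then choose $\varepsilon=\alpha^{\delta_1}$, with $0<\delta_1\le\delta_0/2$, so that
\begin{equation}\label{eq:eps}
\exp\bigl(-R_*P_*/(2\tr A)\bigr)\le\varepsilon^2 .
\end{equation}
Call a distribution in $z$ \emph{small} if its value on a test function $\psi$ is $\lesssim\varepsilon\|\psi\|$. We have shown that, for some number $B_\alpha\lesssim1$,
\begin{equation}\label{eq:marginal}
\sm=B_\alpha R^{b/D}Z^\tau dz+\text{small},\qquad \sm_j=B_\alpha R^{b/D}Z^{\tau-1}Z_j\,dz+\text{small}\qquad(R\le100R_*).
\end{equation}

By \eqref{eq:algebra} and the behavior of $Z$ at zero, $\sa_v(r)=(C+o(1))B_\alpha+o(1)$ uniformly on $[r_v^-,r_v/L]$, with $C>0$. Thus $B_\alpha\to a/C$. This proves the first sentence of (ii), and (iii) for cells contained in $R\le100R_*$.

It also proves (i). The integrals of $\psi$ and $\psi F$ converge by \eqref{eq:global} and \eqref{eq:marginal}, so no mass escapes in $u$. Applying \eqref{eq:V} to $\varphi/\Omega$ shows that every vague limit of $\tilde\mu$ annihilates $\cF\varphi$ for $\varphi\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK}, a probability law that annihilates the generator of a well-posed martingale problem is invariant. So the conditional law of $u$ given $z$ in the limit is $\gamma_R$.

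\subsection{The mass outside the wells}

The polynomial $P$ may have local minima at positive heights. For large $R$ these are not in equilibrium with the wells. We show that they carry little mass:
\begin{equation}\label{eq:outside}
\tilde\mu(R\ge3R_*,\ u\in\cO)\lesssim\varepsilon .
\end{equation}
Let $\chi(z):=\zeta(z-\log R_*)\,\zeta(\eta L-C-z)$ and $\psi:=R\chi$. By \eqref{eq:zeta}, $[\psi]\lesssim\psi+O(\alpha^\infty)$. On $\cO\cap\{\chi=1\}$ we have $\cS\psi=(D+b-F)\psi\le-\psi$.

The set $\cO\cap\{0<\chi<1\}$ has mass $\lesssim\varepsilon$. At the left end this follows from \eqref{eq:global}--\eqref{eq:marginal}. At the right end and beyond, it follows from Lemma~\ref{lem:energy}. If $P$ has no zeros, \eqref{eq:V} for $\varphi=\psi$ now gives \eqref{eq:outside}. This completes the proof of the lemma for a leaf.

Assume from now on that $P$ has zeros, and let $R\ge R_*$. Define $V_0(z,u)$, vanishing at every $u_j$, by
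\[
\partial_uV_0=e^{F/T}\zeta(F-1)\,(\bar u-u).
\]
On $(u_i,u_{i+1})$, $\bar u(z)$ is the mean of $u$ under the density proportional to $e^{F/T}\zeta(F-1)$. On the two half-lines, $\bar u=\pm3\alpha^{-\eta}$. Then $V_0$ is smooth and nonnegative in the window, and
\begin{equation}\label{eq:V0}
\cF V_0\le-Te^{F/T}+\mathsf O,\qquad[\partial_uV_0]\lesssim e^{F/T},\qquad[V_0]\lesssim1+V_0,\qquad V_0\lesssim e^{F/T}\text{ in the wells}.
\end{equation}
Only the third bound needs comment. For $u_i\le u\le\bar u$ we have
\[
[V_0]\lesssim\max_{[u_i,u]}e^{F/T},\qquad V_0\ge\int_{u_i}^ue^{F/T}\zeta(F-1)(u-u')\,du' .
\]
Since $\partial_uF\lesssim1$, the maximum is $\lesssim1+V_0$. The case $u\ge\bar u$ is symmetric.

Put $V:=\varepsilon V_0/\Omega$, $\Theta:=V/(1+V)$ and $\varphi:=\psi\Theta$. By \eqref{eq:V0}, $\|\Theta\|\lesssim1$ and
\[
\Omega[\partial_u\Theta]\lesssim\frac{\varepsilon e^{F/T}}{(1+V)^2},\qquad
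|\Theta'|+|\Theta''|\lesssim\frac{V+\varepsilon}{(1+V)^2},\qquad
\Omega\cF\Theta\le\frac{\varepsilon(-Te^{F/T}+\mathsf O)}{(1+V)^2}.
\]
The last bound uses concavity. Therefore
\[
(\cS+\Omega\cF)\varphi+\mathsf O\,\alpha^{\delta_0}\Omega[\partial_u\varphi]\le\Theta\,\cS\psi+\psi\,\frac{\mathsf O_1V-\frac T2\varepsilon e^{F/T}}{(1+V)^2}+\mathsf O\,\varepsilon ,
\]
for some number $1\le\mathsf O_1\lesssim1$.

On $\cO\cap\{\chi=1\}$ the first two terms on the right sum to at most $-\psi/4$. Indeed, if $1+V\ge2\mathsf O_1$, then $\Theta\ge1/2$ and the second term is at most $\psi\Theta/2$. Otherwise the second term is at most $-\psi$, because $\varepsilon e^{F/T}\ge1/\varepsilon$ by \eqref{eq:eps}.

Elsewhere the right side is at most $\mathsf O(\Theta+\varepsilon)$. The set $\cO\cap\{0<\chi<1\}$ has mass $\lesssim\varepsilon$. In the wells $\bar\Theta_j\lesssim\varepsilon$ by \eqref{eq:V0}, so the integral of $\Theta\beta_j$ is $\lesssim\varepsilon$ by \eqref{eq:well}. Now \eqref{eq:V} gives \eqref{eq:outside}.

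\subsection{Exchange between the wells}

For $1\le i<j_*$ define
\[
\mathcal N_i:=\int_{u_i}^{u_{i+1}}e^{F/T}\zeta(F-1)\,du,\qquad \cK_i:=\frac{T\Omega}{\mathcal N_i},\qquad
\mathsf q_i:=\frac1{\mathcal N_i}\int_{u_i}^ue^{F/T}\zeta(F-1)\,du' .
\]
The committor $\mathsf q_i$ is extended by $0$ to the left of $u_i$ and by $1$ to the right of $u_{i+1}$. Write $\1_i$ for the indicator of $[u_i,u_{i+1}]$.

The function $\chi\,\cK_i(1+\cK_i)^{-1}\Omega^{-1}V_0\1_i$ has norm $\lesssim1$, because $[V_0]\1_i\lesssim\mathcal N_i$. Inserting it in \eqref{eq:V} and using \eqref{eq:V0} and \eqref{eq:zeta} gives
\begin{equation}\label{eq:ridge}
\int\chi\,\frac{\cK_i}{1+\cK_i}\,e^{F/T}\1_i\,d\tilde\mu\lesssim1 .
\end{equation}

Now let $\psi(z)$ be any function that vanishes for $R\le3R_*$ and is constant for $R\ge\alpha^{-\eta}/C$. Apply \eqref{eq:V} to $\psi\,\mathsf q_i$. Since $\Omega[\partial_u\mathsf q_i]\lesssim\cK_ie^{F/T}\1_i$, the error is $\lesssim\alpha^{\delta_0}\|(1+\cK_i)\psi\|$. This follows from \eqref{eq:ridge}, and from Lemma~\ref{lem:energy} at the right end. On the $j$th well, $[\mathsf q_i-\1_{\{j>i\}}]\lesssim e^{-R\bar P_i/(2T)}\le\varepsilon$. Furthermore
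\[
\Omega\cF\mathsf q_i=\cK_i\,e^{F/T}\partial_u\{\zeta(F-1)\}\,\1_i .
\]
This function is supported where $\beta_i=1$ or $\beta_{i+1}=1$. Its means in these two wells are $\cK_i/Z_i$ and $-\cK_i/Z_{i+1}$.

Define the fluxes $\Phi_j:=D\sm_j'-(b-\bar F_j)\sm_j$ and $\Psi_i:=\sum_{j>i}\Phi_j$, as distributions. By \eqref{eq:well} and \eqref{eq:outside},
\begin{equation}\label{eq:system}
-\ip{\Psi_i}{\psi'}+\int\psi\,\cK_i\Bigl(\frac{d\sm_i}{Z_i}-\frac{d\sm_{i+1}}{Z_{i+1}}\Bigr)\lesssim\varepsilon\,\|(1+\cK_i)\psi\| .
\end{equation}
The test function $\psi$ alone shows in the same way that $\Psi_0$ is small for $R\ge3R_*$.

For $R\asymp L$, Laplace's method gives
\begin{equation}\label{eq:K}
\log\cK_i=\frac{\bar P_i}{T}(R_i-R)+O(\log L),\qquad R_i:=\frac{2(t-1)T}{N\bar P_i}\,L,
\end{equation}
and $|\partial_z^l\cK_i|\le C_lL^l\cK_i$. We may assume that $c_*$ was chosen with $100R_*<\min_iR_i$. Choose $C_*$ so that $\cK_i\le\alpha$ for $R\ge C_*L/10$ and all $i$. By \eqref{eq:system}, every $\Phi_j$ is small in that range. As in \eqref{eq:marginal}, it follows that
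\begin{equation}\label{eq:after}
\sm_j=B_{\alpha,j}R^{b/D}Z_j^\tau\,dz+\text{small}\qquad(R\ge C_*L/10).
\end{equation}
We will show that, with constants $C_j>0$ depending only on the tree and on $A$,
\begin{equation}\label{eq:goal}
B_{\alpha,j}=\bigl(C_ja+o(1)\bigr)L^{(\tau-1)(1/k_j-1/k^*)}.
\end{equation}

\subsection{Passage through the branching}

Work on the interval $\mathcal I:=\{3R_*\le R\le C_*L\}$, whose length in $z$ is bounded. Call a distribution on a subinterval \emph{null} if its value on $\psi$ is $O(L^{-K})\|\psi\|$ for every $K$. Small distributions are null. Put
\[
\pi_j:=\frac{L^{(\tau-1)/k^*}}{R^{b/D}Z_j}\,\sm_j,\qquad \sz_j:=L^{1/k^*-1/k_j},\qquad \mathsf d_j:=D\,(R/L)^{b/D}L^{1/k^*}Z_j\asymp\sz_j .
\]
All derivatives of $\mathsf d_j$ are $O(\sz_j)$. Up to the constant factor $L^{b/D-\tau/k^*}$, which we divide out,
\begin{equation}\label{eq:flux}
\Phi_j=\mathsf d_j\pi_j'-(\tau-1)\mathsf d_j'\pi_j .
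\end{equation}

\emph{Step 1: an upper bound.} Convolve $\Psi_0$ with a smooth nonnegative bump of width $L^{-2}$. Since $\sm_j\ge0$ and $\bar F_j$ is bounded, the smoothed density $y$ of $\sum_j\sm_j$ satisfies $|y'|\le Cy+O(L^{-K})$. By \eqref{eq:marginal} and Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
y\le CL^{b/D-\tau/k^*}\quad\text{on }\mathcal I .
\end{equation}
So $\pi_j$ gives mass at most $CL^{-2}/\sz_j$ to each interval of length $L^{-2}$.

\emph{Step 2: regularity, uniformly in the exchange rates.} On $\mathcal I$, \eqref{eq:system} reads
\begin{equation}\label{eq:system2}
\Psi_i'=\hat\cK_i(\pi_{i+1}-\pi_i+e_i)+\text{null}.
\end{equation}
Here $e_i$ is null, and $\hat\cK_i$ is $\cK_iR^{b/D}$ times a power of $L$. Adding the null distribution $\sum_{i<j}e_i$ to $\pi_j$, we may assume that $e_i=0$.

Let $\cM:=(1-L^{-4}\partial_z^2)^{-l}$, with $l$ fixed and large. It is convolution with a probability density of class $C^{2l-2}$ that decays exponentially on the scale $L^{-2}$. Let $\varrho>0$ be smooth and constant near $\pm\infty$, with $|\partial_z^i\varrho|\le C_iL^i\varrho$. By Leibniz's rule,
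\[
\varrho^{-1}\cM^{-1}\varrho=\cM^{-1}+\sum_{i<2l}(L^{-2}\partial_z)^i\circ\epsilon_i,\qquad \epsilon_i=O(1/L).
\]
The operators $\cM(L^{-2}\partial_z)^i$ are bounded on $L^2$. Hence $\varrho^{-1}\cM\varrho=(I+O(1/L))\cM$, with the error in the $L^2$ operator norm. The same holds with $1/\varrho$ in place of $\varrho$. For a compactly supported distribution $x$ of order less than $l$, it follows that
\begin{equation}\label{eq:friedrichs}
\ip{\cM(\varrho^2x)}{\cM x}=\ip{(\varrho^{-1}\cM\varrho)(\varrho x)}{(\varrho\cM\varrho^{-1})(\varrho x)}\ge\tfrac12\|\varrho\cM x\|_2^2 .
\end{equation}

Let $\chi_2$ be a cutoff in $\mathcal I$, with bounded derivatives, that equals one on $10R_*\le R\le C_*L/2$. Put $x_j:=\chi_2\pi_j$ and $y_j:=\cM x_j$. By Step~1, $\|y_j\|_2\le C/\sz_j$. Subtracting consecutive equations \eqref{eq:system2} and using \eqref{eq:flux} gives
\[
-(\mathsf d_jx_j')'+\hat\cK_{j-1}(x_j-x_{j-1})-\hat\cK_j(x_{j+1}-x_j)=(b_j\pi_j)'+\tilde b_j\pi_j+\text{null}.
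\]
Here $\hat\cK_0=\hat\cK_{j_*}=0$, and $b_j,\tilde b_j$ are compactly supported and $O(\sz_j)$. By Step~1, $\cM(b_j\pi_j)$ and $\cM(\tilde b_j\pi_j)$ are bounded in $L^2$.

Pair the equation with $\cM^2x_j$ and sum over $j$. Apply \eqref{eq:friedrichs} with $\varrho^2=\mathsf d_j$ and with $\varrho^2=\hat\cK_i$, extended from the support of $\chi_2$ to the line. The exchange terms are nonnegative, whatever the size of $\hat\cK_i$. We obtain
\[
\sum_j\sz_j\|y_j'\|_2^2\le C\sum_j\bigl(\|y_j'\|_2+1/\sz_j\bigr).
\]
Since $k_j\ge2$, this gives $\|y_j'\|_2\le C/\min_i\sz_i\le CL^{1/2-1/k^*}$. Put $\Delta:=L^{-1+1/k^*}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
|y_j(z_1)-y_j(z_2)|\le CL^{-1/(2k^*)}\qquad\text{whenever }|z_1-z_2|\le4\Delta .
\end{equation}

\emph{Step 3: matching.} Remove from $\mathcal I$ the layers $|z-\log R_i|\le\Delta$. By \eqref{eq:K}, $1/\cK_i$ is $O(L^{-K})$ to the left of the $i$th layer, and $\cK_i$ is $O(L^{-K})$ to its right, for every $K$. To the left, \eqref{eq:system2} and Step~1 show that $\pi_{i+1}-\pi_i$ is null. To the right, $\Psi_i$ is null. To see this, take in \eqref{eq:system} a function $\psi$ that vanishes up to the end of the layer and is constant beyond $\mathcal I$. The exchange term is bounded by Step~1 on $\mathcal I$, and by $\cK_i\le\alpha$ beyond it.

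On each remaining subinterval, the wells thus fall into clusters $\cJ$ of consecutive indices. Within a cluster the $\pi_j$ agree up to null distributions, and $\sum_{j\in\cJ}\Phi_j$ is null. Let $Z_\cJ:=\sum_{j\in\cJ}Z_j$ and $k_\cJ:=\max_{j\in\cJ}k_j$. By \eqref{eq:flux}, $(\pi_jZ_\cJ^{1-\tau})'$ is null. Hence
\[
\pi_j=B_\cJ\,\bigl(L^{1/k_\cJ}Z_\cJ\bigr)^{\tau-1}dz+\text{null},\qquad j\in\cJ,
\]
for some number $B_\cJ$ attached to the subinterval.

The factor $L^{1/k_\cJ}Z_\cJ$ converges uniformly to a positive multiple of $(R/L)^{-1/k_\cJ}$. At distance $\Delta$ from a layer, $y_j$ equals $1+o(1)$ times the displayed density, plus $o(1)$, because $\Delta\gg L^{-2}$. On the first subinterval there is a single cluster, and $B_\cJ=B_\alpha+o(1)$ by \eqref{eq:marginal}. The numbers $R_i/L$ are constants. So \eqref{eq:osc} shows, one layer after another, that each $B_\cJ$ converges to a fixed positive multiple of $a$. On the last subinterval the clusters are single wells, and comparison with \eqref{eq:after} proves \eqref{eq:goal}.

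\subsection{End of the proof of Lemma~\ref{lem:vertex}}

Let $v'$ be the child that corresponds to $u_j$. For $R\ge3R_*$, the horn $\cH_{v'}$ contains the $j$th well, and the rest of it lies in $\cO$. By \eqref{eq:outside}, \eqref{eq:after} and \eqref{eq:goal}, the $z$-marginal of $\mu|_{\cH_{v'}}$ for $R\ge C_*L$ has density
\[
\bigl(C_j'a+o(1)\bigr)\,\omega_vL^{J_{v'}-J_v}R^{\lambda_v/D-\tau/k_j},\qquad C_j'>0,
\]
up to $\omega_v$ times a small distribution. By \eqref{eq:algebra} this density equals $(C_j'a+o(1))\,\omega_{v'}(\hat\sigma/r_{v'})^{1-\kappa_{v'}}$. This proves the second sentence of (ii).

For $R\geq cL$ we have $L^{J_{v'}-J_v}R^{-\tau/k_j}\le CR^{-\tau/k^*}$. Together with \eqref{eq:gronwall} and \eqref{eq:outside}, this bounds the mass of each unit $z$-interval in $R\ge3R_*$ by $C\omega_vR^{\lambda_v/D-\tau/k^*}$. The same bound holds for the integral of $U$, by \eqref{eq:well} and the boundedness of $\bar F_j$. By \eqref{eq:algebra}, this is the remaining part of (iii). \qed

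\end{document}
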